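# LoopSGD: Solving Noisy Least Squares at a Linear Rate by Stepsizes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) slows down when no model fits all of the data. On noisy least squares, the known guarantees for SGD with a predetermined schedule are polynomial in the number of steps, and the known linearly convergent methods keep state besides the iterate. Whether a stepsize schedule can remove this barrier has been open. In this paper, we show that it can. We construct LoopSGD, a predetermined sequence of single-example descent and ascent steps whose last iterate converges linearly on every least-squares problem. The schedule depends only on the horizon, the number of examples and the row norms. A variant reaches accuracy $\varepsilon$ in $\mathrm{poly}(n,\kappa)\log^2(1/\varepsilon)$ steps on all problems with $n$ examples and condition number $\kappa$, and a polylogarithmic bound still holds with stepsizes in $[-1,1]$. In contrast, we prove that on general convex quadratics no predetermined real stepsizes give a super-polynomial worst-case rate.

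## 1. Introduction

Least squares is the basic test case for stochastic optimization. After pulling out the row norms and rescaling, any instance takes the form
$$F(x)=\frac12\sum_{j=1}^n\omega_j(a_j^\top x-y_j)^2,\qquad \|a_j\|=1,\quad 0<\omega_j\le1 .$$
For normalized data, every $\omega_j$ equals one. SGD on $F$ is the relaxed Kaczmarz method
$$x_{t+1}=x_t-\eta_t\,a_{j_t}(a_{j_t}^\top x_t-y_{j_t}).\tag{1}$$
A *schedule* is a list $(j_t,\eta_t)_{t<T}$ of indices and real stepsizes, fixed without seeing the $a_j$, the $y_j$ or $x_0$.

When the equations $a_j^\top x=y_j$ are consistent, (1) converges linearly with random indices and unit steps [1]. When they are not, the individual gradients do not vanish at the solution, and constant steps stall [2]. The two standard remedies each have a price.

1. **Slow convergence.** Small or decaying steps give squared error of order $1/T$ under independent sampling, and of order $1/T^2$ under shuffling.
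2. **Additional state.** Variance reduction restores a linear rate, but it replaces (1) by an update that uses stored vectors.

The standard lower bounds for shuffled SGD assume a constant stepsize. Safran and Shamir [3, Remark 4] conjectured that varying the stepsize does not substantially improve on their bounds for convex quadratics. Rajput, Lee and Papailiopoulos [4] ruled out exponential convergence for constant stepsizes and left varying stepsizes as an open problem.

In this paper, we determine whether a schedule can break the polynomial barrier. It can for least squares, and it cannot for general convex quadratics. The mechanism is that a descent step on one example is undone exactly by an ascent step. A nearly closed loop of such steps leaves a tiny displacement that depends on the whole data set, and a long ascent step magnifies one component of it.

Our contributions are as follows.

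- We give a schedule whose last iterate converges linearly on every least-squares problem, consistent or not (Theorem 1).
- We give a worst-case bound of $\mathrm{poly}(n,\kappa)\log^2(1/\varepsilon)$ steps (Theorem 2), and a polylogarithmic bound with $|\eta_t|\le1$ (Corollary 1).
- We prove a polynomial lower bound for two convex quadratics in the plane, valid for all orders and all real stepsizes (Theorem 3).

These results concern what the update (1) can achieve in principle. The schedules need high precision and control the iterate at a prescribed horizon. We do not propose them as practical solvers.

## 2. Related Works

### 2.1. SGD and Kaczmarz on Noisy Data

Vanishing relaxation makes the Kaczmarz method approach a least-squares solution [5]. Optimized learning rates for random sampling give squared error $O(1/T)$ [6, 7]. For fixed $n$, shuffled and selected orders give $\tilde O(1/T^2)$ [8, 9], which is tight for constant stepsizes [3, 4, 10]. In one dimension, there are permutations that converge exponentially, but they depend on the objective [4].

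The known linear rates in general dimension come from modified algorithms. These use column access and an auxiliary vector [11], a stored full gradient [12], or stored residuals [13]. Our method keeps only $x_t$.

### 2.2. Negative Steps

Opposite steps cancel to first order and leave a higher-order term. Huang et al. [14] use this cancellation to reduce the gradient norm, and Shugart and Altschuler [15] use it to solve min-max problems. We use its version for several vector fields, the classical commutator construction of geometric control.

Negative steps also appear in high-order product formulas. A step of (1) with $\eta_t<1$ is an exact gradient flow of one term, so such formulas can simulate the gradient flow of $F$. Suzuki's recursion [16] needs $\exp(O(\sqrt{\log(1/\varepsilon)}))$ factors, and recent work reduces the overhead of product formulas [17]. We know of no product formula of length $O(\log(1/\varepsilon))$, and our schedules do not simulate the flow.

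Two further ingredients have precedents. Using one residual as a scratch register is akin to the register programs of Ben-Or and Cleve [18]. Filtering a matrix by a function of a commutator across a spectral gap is the device of quasi-adiabatic continuation [19].

## 3. Proposed Method

LoopSGD handles one example $i$ at a time, in two phases. The *sweep phase* uses the residual of example $i$ as scratch space and reduces the error in the other directions. The *restore phase* then repairs the direction $a_i$. We first develop the operations used by both phases.

**Setting.** Let $H=\sum_j\omega_ja_ja_j^\top$, let $\mu$ be its smallest nonzero eigenvalue, and put $\kappa=n/\mu$. Let $x^*$ be the minimizer closest to $x_0$. The iterates stay in $x_0+\mathrm{span}\{a_j\}$, so we may assume that the $a_j$ span $\mathbb R^d$. Then $d\le n$ and $\mu I\preceq H\preceq nI$. Write
$$e=x-x^*,\qquad r_j=a_j^\top x^*-y_j,\qquad \Delta=\max\{\|x_0-x^*\|,|r_1|,\dots,|r_n|\}.$$
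By homogeneity, we take $\Delta\le1$ in the proofs.

Define $u_j=(a_j,0)$, $v_j=(a_j,r_j)$ and $X_j=u_jv_j^\top$. A step of (1) multiplies the vector $(e,1)$ by
$$S_j(\eta)=I-\eta X_j .$$
We have $X_j^2=X_j$ and $\|X_j\|\le\sqrt2$. The normal equations $\sum_j\omega_jr_ja_j=0$ give
$$X:=\sum_j\omega_jX_j=\begin{pmatrix}H&0\\0&0\end{pmatrix}.$$

Fix $n$ and the weights. All matrices below are functions of the data $(a_j,r_j)_j$, and *uniform* means uniform over all data as above, with no lower bound on $\mu$. A matrix is *realizable in $\ell$ steps* if it is a uniform limit of products of $\ell$ step matrices whose indices and stepsizes do not depend on the data. Realizable matrices are uniformly bounded. Hence their products are realizable, and the step counts add.

**Loops.** The step $S_j(\eta)$ multiplies the $j$th residual by $1-\eta$. Therefore each step with $\eta\in[-1,\frac12]$ has an inverse step in the same range.

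A *loop* is a product $\Gamma(\delta)$ of two kinds of factors:

- fixed steps $S_j(\eta)$ with $\eta\in[-1,\frac12]$;
- probes $S_j(c\delta)$ with $c\in\mathbb R$.

All indices and constants are independent of the data. We require that, once the probes are removed, the fixed steps cancel by repeated deletion of adjacent inverse pairs. Thus $\Gamma(0)=I$. We call $\Gamma'(0)$ the *drift* of the loop. Its last row is zero.

A matrix *has cost $\ell$* if it is a uniform limit of drifts of loops with at most $\ell$ factors. For example, $X_j$ has cost $1$ and $X$ has cost $n$. Write $\mathrm{ad}_ZY=[Z,Y]=ZY-YZ$ and $Q_j=I-X_j$.

**Lemma 1.** *Let $Y$ and $Z$ have costs $\ell$ and $m$.*

*(a) Every linear combination of $Y$ and $Z$ with constant coefficients has cost $\ell+m$.*

*(b) For a real polynomial $p$ of degree $k$, the matrix $p(\mathrm{ad}_Z)Y$ has cost $(k+1)\ell+2km$.*

*(c) The matrices $X_jYQ_j$ and $Q_jYX_j$ have cost $3\ell+4$.*

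*Proof.* By continuity, we may assume that $Y$ and $Z$ are the drifts of loops $\Gamma$ and $\Gamma_1$. For (a), rescale $\delta$ in each loop and concatenate.

For (b), put $G=\Gamma_1(\tau)$. For small $\tau$, both $G$ and $G^{-1}$ are products of at most $m$ fixed steps. Let $\mathcal C$ be the map $A\mapsto GAG^{-1}$. Then $(\mathcal C-\mathrm{Id})/\tau\to\mathrm{ad}_Z$ uniformly as $\tau\to0$. Expand $p((t-1)/\tau)=\sum_{l=0}^kc_lt^l$. The loop
$$\Gamma(c_0\delta)\,G\,\Gamma(c_1\delta)\,G\cdots G\,\Gamma(c_k\delta)\,G^{-k}$$
has the stated length. Its drift is $\sum_lc_l\mathcal C^lY=p((\mathcal C-\mathrm{Id})/\tau)Y$, which tends to $p(\mathrm{ad}_Z)Y$.

For (c), the two matrices equal $\frac12(\mathrm{ad}_{X_j}^2\pm\mathrm{ad}_{X_j})Y$. ∎

**Reading and writing.** Fix an example $i$, and abbreviate
$$a=a_i,\quad u=u_i,\quad v=v_i,\quad P=X_i,\quad Q=I-P,\quad h=a^\top Ha\in[\mu,n].$$
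For $z\in\mathbb R^{d+1}$, let $\bar z$ denote its first $d$ entries, and set $\langle z,z'\rangle=\bar z^\top\bar z'$. When $z^\top u=0$, define
$$R_z=uz^\top,\qquad W_z=(\bar z,0)\,v^\top .$$
These satisfy $R_z=PR_zQ$ and $W_z=QW_zP$. We call $z$ *readable at cost $\ell$* if $z^\top u=0$ and $R_z$ has cost $\ell$.

The map $Q+R_z$ moves $x$ along $a$ until the $i$th residual equals $z^\top(e,1)$. The map $Q+W_z$ clears this residual and adds its value times $\bar z$ to $x$.

**Lemma 2.** *Let $z,z_1,z_2$ be readable at cost $\ell\ge1$.*

*(a) $W_z$ has cost $O(\ell)$. The matrices $Q+R_z$ and $Q+W_z$ are realizable in $O(\ell)$ steps.*

*(b) $R_zX_jQ$ has cost $O(\ell)$. The matrices $R_zXQ$ and $hR_z$ have cost $O(n\ell)$.*

*(c) $\langle z_1,z_2\rangle R_z$ has cost $O(\ell)$. For a real polynomial $q$ of degree less than $M$, the matrix $q(\langle z,z_1\rangle)R_z$ has cost $O(M\ell)$.*

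*Proof.* (a) The upper-left $d\times d$ block of each step is symmetric. Reversing a loop therefore transposes this block of its drift. Take loops whose drifts tend to $R_z$, and let $Y'$ denote the drifts of their reversals. Then $Y'u\to(\bar z,0)$, so $QY'P\to W_z$. Lemma 1(c) gives the cost of $W_z$.

Next, $Q=S_i(1)$ and $Q+P/\delta=S_i(1-1/\delta)$ are single steps. If $\Gamma$ has drift $Y$, then uniformly as $\delta\to0$,
$$(Q+P/\delta)\,\Gamma(\delta)\,Q\to Q+PYQ,\qquad Q\,\Gamma(\delta)\,(Q+P/\delta)\to Q+QYP.\tag{2}$$
Letting $Y$ tend to $R_z$ in the first limit and to $W_z$ in the second proves (a).

(b) The matrix $Y=R_z-W_z$ has zero last row and antisymmetric upper-left block. Hence $v_j^\top Yu_j=0$, and $X_jYX_j=0$ for every $j$. It follows that $X_jY=X_jYQ_j$ and $YX_j=Q_jYX_j$ have cost $O(\ell)$. So do
$$P(YX_j)Q=R_zX_jQ\qquad\text{and}\qquad P(X_jY)Q=(a^\top a_j)^2R_z .$$
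Summing over $j$ with weights $\omega_j$ gives $R_zXQ$ and $hR_z$.

(c) We have $R_{z_1}R_{z_2}=0$ and $R_{z_1}W_{z_2}=\langle z_1,z_2\rangle P$. Therefore
$$J(z_1,z_2,z_3):=[[R_{z_1},W_{z_2}],R_{z_3}]=\langle z_1,z_2\rangle R_{z_3}+\langle z_3,z_2\rangle R_{z_1}.$$
The first claim follows from Lemma 1 and the identity
$$2\langle z_1,z_2\rangle R_z=J(z_1,z_2,z)+J(z_2,z_1,z)-J(z_1,z,z_2).$$
For the second claim, $Z=\frac12[R_z,W_{z_1}]$ has cost $O(\ell)$ and satisfies $\mathrm{ad}_ZR_z=\langle z,z_1\rangle R_z$. Apply Lemma 1(b) to $q(\mathrm{ad}_Z)R_z$. ∎

**Sweep phase.** For a string $\pi=(j_1,\dots,j_l)$ of indices, define $w_\pi$ by
$$R_{w_\pi}=PX_{j_1}QX_{j_2}Q\cdots X_{j_l}Q .$$
By Lemmas 1(c) and 2(b), $w_\pi$ is readable at cost $2^{O(l)}$. With $A_j=a_ja_j^\top$ and $\bar Q=I-aa^\top$, we have
$$\bar w_\pi=\bar QA_{j_l}\cdots\bar QA_{j_1}a,\qquad\|\bar w_\pi\|\le1.$$

Since the coordinate along $a$ serves as scratch space, we eliminate it from the objective. Let
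$$N=hH-Haa^\top H .$$
Then $Na=0$, and $p^\top Np=h\min_t(p+ta)^\top H(p+ta)$. Consequently,
$$h\mu\|p\|^2\le p^\top Np\le hn\|p\|^2\qquad\text{for }p\perp a.\tag{3}$$

The vector $z_0=(Ha,0)-hv$ is readable at cost $O(n)$, because $R_{z_0}=PXQ$. Put $z_\pi=(N\bar w_\pi,0)$. Using $X=\mathrm{diag}(H,0)$ and $Na=0$, we obtain
$$hR_{w_\pi}XQ-\langle w_\pi,z_0\rangle R_{z_0}=u\,(N\bar w_\pi,0)^\top Q=R_{z_\pi}.$$
Thus $z_\pi$ is readable at cost $n^22^{O(l)}$. A read followed by a write gives
$$B_\pi=(Q-n^{-2}W_{w_\pi})(Q+R_{z_\pi})=Q-n^{-2}(\bar w_\pi,0)(N\bar w_\pi,0)^\top,$$
which is realizable in $n^22^{O(l)}$ steps. It acts on $p=\bar Qe$ by
$$p\mapsto p-n^{-2}\bar w_\pi\bar w_\pi^\top Np.\tag{4}$$
The residuals $r_j$ do not appear in (4), so this update is free of noise.

**Restore phase.** Exact minimization along $a$ would divide by $h$, which the schedule does not know. The next lemma obtains the required normalization from a symmetry.

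**Lemma 3.** *For each $k\ge1$, there is a vector $\zeta$, readable at cost $O(nk)$, such that $v-\zeta=(f,\xi)$ satisfies*
$$f^\top a=1,\qquad\|f\|\le2,\qquad|\xi|\le \exp(-k/\kappa^2).$$
*The vector $f$ is a polynomial in $H$ applied to $a$. The matrix $Q+R_\zeta$ acts by*
$$e\mapsto(I-af^\top)e-\xi a.\tag{5}$$

*Proof.* Consider the odd polynomial
$$s(\lambda)=\int_0^\lambda(1-t^2/n^2)^k\,dt\Big/\int_0^n(1-t^2/n^2)^k\,dt .$$
It satisfies $|s|\le1$ on $[-n,n]$. For $t\ge0$, we have $1-(\mu+t)^2/n^2\le(1-\mu^2/n^2)(1-t^2/n^2)$. Integrating the $k$th power over $t\in[0,n-\mu]$ gives
$$0\le1-s(\lambda)\le(1-\mu^2/n^2)^k\le\exp(-k/\kappa^2)\qquad\text{for }\lambda\in[\mu,n].$$

Let $\Pi_\lambda$ be the spectral projections of the symmetric matrix $X$. The numbers $\nu_\lambda=v^\top\Pi_\lambda u$ satisfy $\nu_0=0$ and $\nu_\lambda=\|\Pi_\lambda u\|^2$ for $\lambda>0$. They form a probability distribution on $[\mu,n]$. Put $\sigma(t)=\sum_\lambda\nu_\lambda s(\lambda-t)$. Then
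$$P\cdot\big(s(\mathrm{ad}_X)P\big)=\sum_{\lambda,\lambda'}s(\lambda-\lambda')\,P\,\Pi_\lambda P\,\Pi_{\lambda'}=u\zeta^\top,\qquad \zeta=(\sigma(H)a,\ \sigma(0)r_i).$$
Because $s$ is odd,
$$\zeta^\top u=\sum_{\lambda,\lambda'}\nu_\lambda\nu_{\lambda'}s(\lambda-\lambda')=0 .$$
Hence $u\zeta^\top=P\,(s(\mathrm{ad}_X)P)\,Q$, which has cost $O(nk)$ by Lemma 1.

Now $f=a-\sigma(H)a$ and $\xi=(1-\sigma(0))r_i$ have the stated properties. Finally, $Q+R_\zeta=I-u(v-\zeta)^\top$, which gives (5). ∎

Algorithm 1 combines the two phases. To obtain an actual schedule, we replace each matrix by a product of steps, accurately enough that the total product is uniformly within $2^{-k}$ of the ideal product.

> **Algorithm 1: LoopSGD**
>
> **Input:** the initial point $x_0$; the number of sweeps $k$; the depth $m$.
>
> **For** $i=1,\dots,n$:
>
> 1. *Sweep.* Repeat $k$ times: apply $B_\pi$ for every string $\pi$ of length $1,\dots,m$, in a fixed order.
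> 2. *Restore.* Apply $Q+R_\zeta$ from Lemma 3.
>
> **Output:** the last iterate.

The analysis uses a standard estimate for cyclic projections.

**Lemma 4.** *If $\|b_l\|\le1$ and $\sum_{l=1}^Lb_lb_l^\top\succeq\gamma I$, then $\|(I-b_Lb_L^\top)\cdots(I-b_1b_1^\top)\|^2\le1-\gamma/L^2$.*

*Proof.* Let $p_l=p_{l-1}-c_lb_l$ with $c_l=b_l^\top p_{l-1}$. Then $\|p_L\|^2\le\|p_0\|^2-\sum_lc_l^2$. Moreover, $|b_l^\top p_0|\le\sum_{j\le l}|c_j|$. Therefore $\gamma\|p_0\|^2\le\sum_l(b_l^\top p_0)^2\le L^2\sum_lc_l^2$. ∎

**Theorem 1 (linear convergence).** *Fix $n$ and the weights.*

*(a) For every $T$, there is a schedule of length $T$ with the following property. For all unit vectors $a_1,\dots,a_n$ in any dimension, there are constants $C,c>0$, independent of $T$, the labels and $x_0$, such that*
$$\|x_T-x^*\|\le C\exp(-cT)\,\Delta .$$

*(b) Given $\kappa\ge1$ and $\gamma,\varepsilon\in(0,1)$, there is a schedule of length $O(n^4\kappa^3\gamma^{-1}\log(2\kappa/\varepsilon))$ that achieves $\|x_T-x^*\|\le\varepsilon\Delta$ whenever $n/\mu\le\kappa$ and $(a_1^\top a_j)^2\ge\gamma$ for all $j$.*

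*Proof.* (a) Run Algorithm 1 with $m=n$. Its length is at most $C_nk$, where $C_n$ depends only on $n$. Take $k=\lfloor T/C_n\rfloor$ and pad with zero steps. Horizons $T<C_n$ are absorbed into $C$.

Join two indices $j,l$ when $a_j^\top a_l\ne0$. Let $V_i$ be the span of the rows in the connected component of $i$. Any two of these spaces are equal or orthogonal, and together they span $\mathbb R^d$. Also, $V_i$ is the smallest subspace that contains $a_i$ and is invariant under every $A_j$.

Fix $i$. Let $U_l$ be the span of $a$ and all $\bar w_\pi$ with $\pi$ of length at most $l$. Then $U_{l+1}=U_l+\sum_jA_jU_l$. This chain stabilizes after at most $d\le n$ steps, so $U_n=V_i$. Hence the vectors $\bar w_\pi$ of a sweep span $U=V_i\cap a^\perp$.

The matrix $N$ preserves $U$ and $V_i^\perp$, and it is positive definite on $U$ by (3). In the variable $N^{1/2}p$, the map (4) becomes $I-b_\pi b_\pi^\top$, where $b_\pi=N^{1/2}\bar w_\pi/n$. These vectors have norm at most one and span $U$. By Lemma 4, each sweep contracts the $U$-component of $e$ by a factor $\rho_i<1$ in the $N$-norm. The $V_i^\perp$-component is unchanged.

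In (5), we have $f\in V_i$, $(I-af^\top)a=0$ and $\|I-af^\top\|\le3$. Thus round $i$ leaves the $V_i^\perp$-component unchanged, and it produces a $V_i$-component of norm at most
$$3\sqrt\kappa\,\rho_i^k\|e\|+\exp(-k/\kappa^2),\tag{6}$$
where $e$ is the error at the start of the round. In particular, the errors between rounds are bounded independently of $k$. Each $V_i$ is treated at least once, so the final error is exponentially small in $k$. Passing to actual steps adds at most $\sqrt2\cdot2^{-k}$.

(b) We may replace $\mu$ by its lower bound $n/\kappa$. Here $V_1=\mathbb R^d$. Run only round $i=1$, with $m=1$, which takes $O(n^3k)$ steps. We have
$$\sum_j\bar w_j\bar w_j^\top=\sum_j(a^\top a_j)^2\bar QA_j\bar Q\succeq\gamma\mu\bar Q .$$
By (3) and $h\ge\mu$, it follows that $\sum_jb_jb_j^\top\succeq(\gamma\mu^3/n^2)I$ on $U$. Lemma 4 gives $\rho_1^2\le1-\gamma/(n\kappa^3)$. By (6), it suffices to take $k=O(n\kappa^3\gamma^{-1}\log(2\kappa/\varepsilon))$. ∎

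## 4. Analysis

### 4.1. Varying the data set

The constant $c$ in Theorem 1(a) can be very small. The sweep is exponentially long in $n$, and its contraction weakens when groups of rows are nearly orthogonal. We now remove both effects at the price of one more logarithm. We have not optimized the exponents.

**Theorem 2 (worst-case bound).** *Given $n$, the weights, $\kappa\ge1$ and $\varepsilon\in(0,1)$, there is a schedule of length*
$$O\big(n^9\kappa^{12}\log^2(2n\kappa/\varepsilon)\big)$$
*such that $\|x_T-x^*\|\le\varepsilon\Delta$ for every data set with $n/\mu\le\kappa$ and every $x_0$.*

*Proof.* Again take $\mu=n/\kappa$. We first correct the restore map so that it nearly minimizes $F$ along $a$.

Fix $i$ and let $\zeta$ be as in Lemma 3. The vector
$$\chi=z_0+h\zeta=(g,-h\xi),\qquad g=Ha-hf,$$
is readable at cost $O(n^2k)$, and $\|g\|\le3n$. For an integer $M\ge1$, define
$$\alpha=\frac{\langle\chi,h\chi\rangle}{9n^3}\in[0,1],\qquad \beta=\frac{\langle\chi,\chi\rangle}{9n^3}\sum_{l<M}(1-\alpha)^l=\frac{1-(1-\alpha)^M}{h}.$$
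By Lemma 2(b), $h\chi$ is readable at cost $O(n^3k)$. Applying the second claim of Lemma 2(c) and then the first shows that $\beta\chi$ is readable at cost $O(Mn^3k)$. Hence
$$E_i=Q+R_{\zeta-\beta\chi}=I-u\big(f+\beta g,\ (1-\alpha)^M\xi\big)^\top$$
is realizable in $O(Mn^3k)$ steps. Since $f=(Ha-g)/h$,
$$\Big\|f+\beta g-\frac{Ha}h\Big\|=\frac{(1-\alpha)^M\|g\|}h=3\Big(\frac nh\Big)^{3/2}\sqrt\alpha\,(1-\alpha)^M\le\frac{3\kappa^{3/2}}{\sqrt M}.$$

Choose $M=\lceil576n^4\kappa^8\rceil$, and work in the norm $\|e\|_H=\|H^{1/2}e\|$. Write $h_i=a_i^\top Ha_i$. The linear part of $E_i$ differs from $I-a_ia_i^\top H/h_i$ by at most
$$3\kappa^2/\sqrt M\le\tau:=1/(8n^2\kappa^2).$$
Its constant part has norm at most $\sqrt n\exp(-k/\kappa^2)$.

In the variable $H^{1/2}e$, the map $I-a_ia_i^\top H/h_i$ is the orthogonal projection $I-b_ib_i^\top$, where $b_i=H^{1/2}a_i/\sqrt{h_i}$. We have $\sum_ib_ib_i^\top\succeq H^2/n\succeq(n/\kappa^2)I$. By Lemma 4, the product of these $n$ projections has norm at most $1-1/(2n\kappa^2)$. The perturbations add at most $(1+\tau)^n-1\le2n\tau$. One pass $E_n\cdots E_1$ therefore sends $e$ to a vector $e'$ with
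$$\|e'\|_H\le\Big(1-\frac1{4n\kappa^2}\Big)\|e\|_H+2n^{3/2}\exp(-k/\kappa^2).$$
After $K$ passes,
$$\|e\|\le\sqrt\kappa\,\exp\big(-K/(4n\kappa^2)\big)+8n^2\kappa^{5/2}\exp(-k/\kappa^2).$$
This is at most $\varepsilon/2$ for some $K=O(n\kappa^2\log(2n\kappa/\varepsilon))$ and $k=O(\kappa^2\log(2n\kappa/\varepsilon))$. The whole product is realizable in $O(KMn^4k)$ steps. Approximating it within $\varepsilon/4$ completes the proof. ∎

### 4.2. Varying the stepsize range and the order

The long steps in (2) can be split into short ones.

**Corollary 1.** *The guarantee of Theorem 2 is achieved by a schedule of length $\mathrm{poly}(n,\kappa,\log(2/\varepsilon))$ with all $\eta_t\in[-1,1]$.*

*Proof.* We track the sizes of the constants. For a loop with $\ell$ factors, let $B\ge1$ be such that all probe coefficients satisfy $|c|\le2^B$. Every step with $|\eta|\le1$ has norm at most $3$. Expanding the product for $2^B|\delta|\le\frac12$ gives
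$$\|\Gamma(\delta)^{\pm1}-I\mp\delta\Gamma'(0)\|\le\delta^2\,2^{O(B+\ell)}.\tag{7}$$

The matrix $R_{\zeta-\beta\chi}$ is built from the $X_j$ by three operations: linear combinations of $O(n)$ terms, Lemma 1(b), and the passage from $R_z$ to $W_z$. The nesting depth is an absolute constant. All lengths, degrees and logarithms of coefficient sizes in the polynomials used are at most some $\Lambda=\mathrm{poly}(n,\kappa,\log(2/\varepsilon))$. All ideal matrices have norm at most $2^{\mathrm{poly}(\Lambda)}$.

Suppose that one operation must have error $2^{-b}$, where $b\ge1$. It suffices to supply its inputs with error $2^{-b-\mathrm{poly}(\Lambda)}$. If the input loops have parameter $B$, then (7) allows $\log(1/\tau)=O(B+b+\mathrm{poly}(\Lambda))$ in Lemma 1(b). The output loop then has parameter at most $\mathrm{poly}(\Lambda)(B+b)$. The same bound holds for linear combinations. It also holds for $W_z$, since reversal leaves $B$ unchanged and is followed by one use of Lemma 1(b). By induction over the constant depth, the final loop has $B\le\mathrm{poly}(\Lambda)\,b$.

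There are $nK$ factors $E_i$. Accuracy $2^{-b}$ for each, with $b=\mathrm{poly}(\Lambda)$, gives accuracy $\varepsilon/4$ for their product. By (7), we may take $\delta=2^{-L}$ in (2) with $L=\mathrm{poly}(\Lambda)$. Finally, $Q+2^LP=S_i(-1)^L$, and every other step already lies in $[-1,1]$. ∎

A special order of the examples is also unnecessary. Any schedule can be run in the cyclic order $1,\dots,n$ by inserting zero stepsizes, which multiplies its length by at most $n$. Hence all three upper bounds hold for the incremental gradient method, up to this factor.

### 4.3. Varying the loss

Our loops rely on the fact that each step has a known inverse. If the individual Hessians are arbitrary and unknown, the polynomial barrier survives every schedule.

**Theorem 3 (general quadratics).** *Fix $T\ge1$, signs $s_t\in\{\pm1\}$ and real stepsizes $\eta_t$ for $0\le t<T$. There are convex quadratics $f_{+1},f_{-1}$ on $\mathbb R^2$ such that:*

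- *each is $4$-smooth and has gradient of norm one at the origin;*
- *their sum is $1$-strongly convex and is minimized at the origin;*
- *the iteration $x_{t+1}=x_t-\eta_t\nabla f_{s_t}(x_t)$ from $x_0=(1,0)$ satisfies $\|x_T\|\ge1/(768T^3)$.*

*Proof.* If no stepsize exceeds $\frac12$, put $\lambda_{\pm1}=1$ and $t_*=0$. Otherwise, let $t_*$ be the last time with $\eta_{t_*}>\frac12$, and put $\lambda_{s_{t_*}}=1/(2\eta_{t_*})$ and $\lambda_{-s_{t_*}}=1$. For $\theta\in[0,1]$, define
$$f_s(p,q)=\frac{\lambda_s}2(p^2+2q^2)+\frac\theta2(p-sq)^2-sp .$$
The first two properties hold for every $\theta$.

At $\theta=0$, the second coordinate stays zero. Let $p_t$ be the first coordinate at $\theta=0$, and let $\dot q_t$ be the derivative of the second coordinate with respect to $\theta$ there. With $m_t=1-2\eta_t\lambda_{s_t}$,
$$\delta_t:=p_{t+1}-p_t=\eta_t(s_t-\lambda_{s_t}p_t),\qquad\dot q_{t+1}=m_t\dot q_t+\eta_ts_tp_t .$$
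Therefore $D_t=p_t^2-2\dot q_t$ satisfies
$$D_0=1,\qquad D_{t+1}=m_tD_t+\delta_t^2.\tag{8}$$
The last term is nonnegative for descent and ascent steps alike. By our choice of $\lambda_{\pm1}$, we have $m_{t_*}D_{t_*}\ge0$, and $m_t\ge0$ for $t>t_*$. Hence $D_{t+1}\ge\delta_t^2$ for all $t\ge t_*$.

If $|p_T|>1/(14\sqrt T)$, take $\theta=0$. Otherwise, let $t_1$ be the largest index with $\sum_{t\ge t_1}|\delta_t|\ge\frac18$. It exists because $p_0=1$. For $t>t_1$, we have $|p_t|\le\frac14$, and so $|\delta_t|\ge\frac34|\eta_t|$. Thus $\sum_{t>t_1}|\eta_t|\le\frac16$.

It follows that $t_1\ge t_*$, and that every product of factors $m_t$ over distinct times $t>t_1$ is at least $\frac23$. By (8) and the Cauchy–Schwarz inequality,
$$D_T\ge\frac23\sum_{t\ge t_1}\delta_t^2\ge\frac1{96T},\qquad\text{so}\qquad|\dot q_T|\ge\frac{D_T-p_T^2}2\ge\frac1{384T}.$$

The second coordinate of $x_T$ is a polynomial $\varphi(\theta)$ of degree at most $T$. Markov's inequality [20] states that such a polynomial satisfies $|\varphi'(0)|\le2T^2\max_{[0,1]}|\varphi|$. Some $\theta\in[0,1]$ therefore gives the claimed bound. ∎

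## 5. Conclusion

We have shown that plain SGD can solve noisy least squares at a linear rate, with no state other than its iterate and a schedule fixed in advance. On general convex quadratics, every such schedule has polynomial worst-case error. Two questions remain open: whether the squared logarithm in Theorem 2 can be replaced by a single logarithm, and whether a linear rate is possible with $\eta_t\in[0,2]$, where no step increases the loss of its own example.
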